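# The range of validity of the replica formula for under-bagging

Claude

*Autonomous unpublished manuscript*

## Abstract

Under-bagging (UB) averages classifiers trained on class-balanced subsamples. Takahashi (2024) used the replica method to predict the distribution of its output on mixture data, in the limit where the dimension $N$ and the class sizes $M^+<M^-$ diverge proportionally. For smooth Lipschitz losses such as the cross-entropy, we prove a finite-size version with the optimal error $O((M^+)^{-1/2})$. The bound is uniform in $M^-$ and in the number $K$ of bags, and it allows the dimension and the ridge parameter to be arbitrarily large. This uniformity requires one correction to the replica formula: the bias must be computed from the realized resampling weights. We also determine when the correction can be dropped. For Bernoulli subsampling with an estimated bias, fixed noise and ridge parameters, and $M^-\ge 2M^+$, the original formula is asymptotically correct if and only if
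$$M^+\gg\max\{(N/K)^{1/2},\,N^{1/3}\}.$$
Far below this threshold the $F$-measure tends to zero, although its predicted value exceeds $1/2$.

## 1 Introduction

In binary classification one class is often much rarer than the other, and a classifier trained without regard to this tends to neglect the rare class. Under-sampling (US) restores the balance by keeping only part of the majority class. Under-bagging (Wallace et al., 2011) repeats this $K$ times and averages the results.

Takahashi (2024) studied UB for ridge-regularized linear classifiers on a two-component mixture with noise variance $\Delta$. The main claim of that paper is that the averaged logit of a new input from class $\pm$ has law
$$\mathcal N\big(B\pm m,\ \Delta(q+v/K)\big),$$
where $(B,m,q,v)$ solves a system of self-consistent equations. The derivation is heuristic. It keeps the ridge parameter $\lambda$ fixed and takes $N$, $M^+$ and $M^-$ of the same order.

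UB is intended, however, for problems in which $M^+$ is small compared with the other sizes. Large values of $\lambda$ are also favorable in this model. We therefore ask how far the formula extends, and what replaces it when it fails.

Our contributions are as follows.

- We prove a corrected formula with error $O((M^+)^{-1/2})$, uniformly in $M^-$, in $1\le K\le\infty$, in $N\gtrsim M^+$ and in $\lambda\gtrsim\Delta$ (Theorems 1 and 2, Corollary 3). It covers the non-Gaussian noise of the original model, and Gaussian classes with unequal, non-commuting covariances. The rate is optimal (Proposition 5).
- We give a necessary and sufficient condition on $(N,M^+,M^-,K,\lambda,\Delta)$ for the uncorrected formula to hold under Bernoulli subsampling (Theorem 4). Even infinitely many bags do not remove the correction.
- We show that no correction is needed when the bags have a fixed size or the bias is fixed. In these cases we also prove that additional majority examples strictly improve the predicted performance of UB (Corollary 6), which Takahashi observed numerically.

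### 1.1 Further related works

Single classifiers on Gaussian mixtures were analyzed in the proportional limit by Mignacco et al. (2020) and Loureiro et al. (2021). Mai and Liao (2024) and Zhang et al. (2026) treat non-Gaussian data in that limit. Proportional asymptotics for resampled estimators appear in Clarté et al. (2024), Bellec and Koriyama (2024) and Koriyama et al. (2024).

The closest quantitative result known to us is that of Cui and Lu (2026). They treat two fits on the same isotropic Gaussian mixture, possibly using different subsets, and obtain an error of order $N^{-1/4}$ up to logarithms. Their sample size is proportional to the dimension, and their model has no unpenalized bias. Outside the proportional regime, Cheng and Montanari (2024) treat ridge regression, and Lyu et al. (2025) treat a single classifier under strong imbalance.

It is known that the bias is sensitive to unequal class sizes in very high dimension (Hall et al., 2005). Finite-size discrepancies at large $\lambda$ were reported by Mignacco et al. (2020) and are mentioned by Takahashi (2024). Theorem 4 locates the point at which these effects invalidate the formula for UB.

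Our proof uses three existing ideas. The first is the leave-one-out expansion of El Karoui (2018). The second is to read the self-consistent equations as a saddle point in a Hilbert space (Thrampoulidis et al., 2018; Bellec and Koriyama, 2023). The third is the contraction argument for the overlap of two bags (Bellec and Koriyama, 2024; Koriyama et al., 2024). We make these arguments uniform in the sizes, and we resolve the bias on the scale of the logits, which can be much smaller than $(M^+)^{-1/2}$.

### 1.2 Notations

| Notation | Description |
|---|---|
| $y\in\{+,-\}$; $\mu,\nu$ | class; indices of examples |
| $\lvert u\rvert$, $\lVert A\rVert$, $\lVert A\rVert_F$ | Euclidean, operator and Frobenius norms |
| $\Phi$ | standard normal distribution function |
| $d_{\rm Kol}$ | supremum distance between distribution functions |
| $C$ | a constant depending only on the losses, the standardized noise law, and the constants $L,L_j$ below |
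| $X=O(\vartheta)$ | $(\mathbb E\lvert X\rvert^p)^{1/p}\le C_p\vartheta$ for every $p\ge1$ |
| $\vartheta\asymp\vartheta'$ | $1/C\le\vartheta/\vartheta'\le C$ |

## 2 Problem setup

Class $y$ contains $M^y$ examples
$$x_\mu=a_y+\Sigma_y^{1/2}z_\mu\in\mathbb R^N.$$
The entries of all the $z_\mu$ are iid, with mean zero, variance one and finite moments of every order. An integer $n\ge1$ sets the size of a bag. For UB, $n=M^+$.

**Assumption 1 (Data).** We have $|a_y|\le L$, $0<\|\Sigma_y\|\le L$ and $\operatorname{tr}\Sigma_y\le Ln$. In addition, one of the following holds.

- (G) The noise is Gaussian.
- (I) Each $\Sigma_y$ is a multiple of the identity, each $a_y$ is a multiple of $\mathbf 1_N$, and $n\le LN$.

**Assumption 2 (Loss).** The losses $l_\pm\ge0$ have bounded continuous derivatives of orders one to five. They satisfy $l_\pm''>0$ and $l_+'<0<l_-'$.

**Assumption 3 (Weights).** A bag is a vector $\mathbf c$ of independent weights $c_\mu\ge0$, independent of the data, with law $p_y$ in class $y$. With $\rho_y=M^y/n$ and $c\sim p_y$,
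$$1/L\le\rho_y\mathbb Ec\le L,\qquad \mathbb Ec^{j+1}\le L_j\mathbb Ec^j\quad(j\ge1).$$

For example, take $n=M^+$ and positive weights equal to one. The negative weights may be Bernoulli, Poisson or constant, with mean $M^+/M^-$. The constants then do not depend on $M^-$.

We also allow *fixed-size bags*. These consist of all positive examples and a uniformly random set of $k_0$ negative ones. For them we put $p_+=\delta_1$ and $p_-=\mathrm{Bernoulli}(k_0/M^-)$, and require the inequalities of Assumption 3.

For an inverse regularization strength $0<\varepsilon\le L$, each bag yields
$$(\hat w,\hat b)=\arg\min_{w,b}\ \frac1{n\varepsilon}\sum_\mu c_\mu l_{y_\mu}(b+\varepsilon x_\mu\cdot w)+\frac{|w|^2}2.\tag{1}$$
Alternatively, the bias is fixed at a value $\bar B\in[-L,L]$.

An estimated bias does not exist if a bag misses a class, so a convention is necessary. Call a bag *admissible* if, in each class, $\sum c_\mu$ is at least half its expectation and $\sum(c_\mu+c_\mu^2)$ is at most twice its expectation. When the bias is estimated, an inadmissible bag returns $(0,0)$. By Rosenthal's inequality, this has probability at most $C_pn^{-p}$ for every $p$.

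Let $(w_K,b_K)$ be the average of $(\hat w,\hat b)$ over $K$ independent bags. For $K=\infty$ it is the expectation over $\mathbf c$. Let $\mathcal L_K^y$ be the law of $b_K+\varepsilon x\cdot w_K$ for a new input $x$ of class $y$, conditional on the data and the bags. The sign of this logit is the predicted label. We write $\mathcal S_y$ for the accuracy on class $y$, and define the $F$-measure $\mathcal F$ as the harmonic mean of $\mathcal S_+$ and $\mathcal S_-$.

The scale of $x\cdot w_K$ is
$$\omega=\max_y\big(\|\Sigma_y\|^{1/2}+|a_y|^2\big).$$
Neither $\omega$ nor $\varepsilon$ is assumed to be bounded below.

## 3 Finite-size behavior of the estimator for the randomized cost function

For $\chi\ge0$, let $\gamma_y(h,c;\chi)$ be the unique solution of
$$\gamma=-c\,l_y'(h+\varepsilon\chi\gamma).$$

**Definition 1 (Self-consistent equations).** Given $\hat m_y\in\mathbb R$ and $\hat Q_y,\hat\chi_y,\hat v_y\ge0$, put
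$$R=\Big(I+\sum_y\hat Q_y\Sigma_y\Big)^{-1},\qquad w_*=R\sum_y\hat m_ya_y,$$
$$\mathsf C=\frac1n\sum_y\hat\chi_yR\Sigma_yR,\qquad \mathsf V=\frac1n\sum_y\hat v_yR\Sigma_yR,$$
and
$$m_y=a_y\cdot w_*,\quad \chi_y=\tfrac1n\operatorname{tr}\Sigma_yR,\quad q_y=w_*^\top\Sigma_yw_*+\operatorname{tr}\Sigma_y\mathsf C,\quad v_y=\operatorname{tr}\Sigma_y\mathsf V.\tag{2}$$
Take independent $\xi,\eta\sim\mathcal N(0,1)$ and $c\sim p_y$. Evaluate $\gamma_y$ at $\chi_y$ and $h=B+\varepsilon(m_y+\sqrt{q_y}\xi+\sqrt{v_y}\eta)$. The equations are
$$\begin{aligned}\hat m_y&=\rho_y\mathbb E\gamma_y,&\hat Q_y&=-\varepsilon\rho_y\mathbb E\partial_h\gamma_y,\\ \hat\chi_y&=\rho_y\mathbb E_\xi(\mathbb E_{\eta,c}\gamma_y)^2,&\hat v_y&=\rho_y\mathbb E_\xi\operatorname{Var}_{\eta,c}\gamma_y.\end{aligned}\tag{3}$$
They are completed by $\hat m_++\hat m_-=0$ for an estimated bias, and by $B=\bar B$ for a fixed one.

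The correction uses the realized weights in the bias equation and leaves all other parameters unchanged.

**Definition 2 (Bias of a bag).** At the solution of Definition 1, put
$$\bar\gamma_y(b,c)=\mathbb E_\xi\,\gamma_y\big(b+\varepsilon(m_y+\sqrt{q_y+v_y}\,\xi),c;\chi_y\big).$$
For an admissible bag, $\beta(\mathbf c)$ is the unique root of
$$\sum_\mu\bar\gamma_{y_\mu}(\beta,c_\mu)=0.\tag{4}$$
For an inadmissible bag, $\beta=0$. If the bias is fixed, we instead put $\beta=\bar B$ for all bags. The average of $\beta$ over the $K$ bags is denoted by $\beta_K$.

Thus $\beta_K$ does not depend on the inputs. For fixed-size bags, $\beta_K=B$.

**Theorem 1 (Interpretation of the parameters).** Under Assumptions 1–3, the self-consistent equations have a unique solution. For $1\le K\le\infty$,
$$a_y\cdot w_K=m_y+O\Big(\frac{\omega}{\sqrt n}\Big),\qquad w_K^\top\Sigma_yw_K=q_y+\frac{v_y}K+O\Big(\frac{\omega^2}{\sqrt n}\Big),$$
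$$b_K=\beta_K+O\Big(\frac{\varepsilon\omega}{\sqrt n}\Big),\qquad \beta_K=B+O\Big(\frac1{\sqrt n}\Big).$$

The last error term has no factor $\varepsilon\omega$. This is why $B$ cannot always replace $\beta_K$.

**Theorem 2 (Distribution of the averaged prediction).** Suppose in addition that $q_y+v_y/K\ge\omega^2/L$ for both classes. Then
$$d_{\rm Kol}\Big(\mathcal L_K^y,\ \mathcal N\big(\beta_K+\varepsilon m_y,\ \varepsilon^2(q_y+v_y/K)\big)\Big)=O(n^{-1/2}).$$
Consequently,
$$\mathcal S_\pm=\Phi\left(\pm\frac{\beta_K+\varepsilon m_\pm}{\varepsilon\sqrt{q_\pm+v_\pm/K}}\right)+O(n^{-1/2}),$$
and $\mathcal F$ is within $O(n^{-1/2})$ of the harmonic mean of these two values of $\Phi$.

Both theorems are proved in Appendix A.

### 3.1 Cross-checking with the replica prediction

In Takahashi's model the centroids are $\pm\mathbf 1_N/\sqrt N$ and the noise variance is $\Delta$. The logit is $b+x\cdot w/\sqrt N$ and the penalty is $\lambda|w|^2/2$.

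Put $n=M^+$ and $\alpha=M^+/N$. Multiply the inputs by $\sqrt{\alpha/\Delta}$ and divide the weight vector by $\varepsilon\sqrt{n/\Delta}$. This gives (1) with
$$\varepsilon=\Delta/\lambda,\qquad \Sigma_\pm=\alpha I,\qquad a_\pm=\pm\sqrt{\alpha/\Delta}\ \mathbf 1_N/\sqrt N.$$
Write $\chi,m,q,v$ without subscripts for Takahashi's parameters. Equations (2)–(3) become Definition 1 of that paper under the substitution
$$\chi_\pm=\lambda\chi,\quad \varepsilon m_\pm=\pm m,\quad \varepsilon^2q_\pm=\Delta q,\quad \varepsilon^2v_\pm=\Delta v,\quad \hat{\mathsf u}^\pm=\Delta\chi\gamma_\pm.$$

**Corollary 3.** In this model, suppose that Assumptions 2 and 3 hold with $n=M^+$, and that
$$M^+\le LN,\qquad \lambda\ge\Delta/L,\qquad \Delta\ge\sqrt\alpha/L.\tag{5}$$
Then $\sigma_K:=\sqrt{\Delta(q+v/K)}\asymp(\Delta/\lambda)\sqrt\alpha$, and
$$d_{\rm Kol}\big(\mathcal L_K^\pm,\mathcal N(\beta_K\pm m,\sigma_K^2)\big)=O\big((M^+)^{-1/2}\big).$$

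*Proof.* Conditions (5) give Assumption 1 with a larger $L$, and $\omega\asymp\sqrt\alpha$. Appendix A.2 shows that the hatted parameters are bounded and that $\hat m_+\ge1/C$. Since $\rho_+=1$, Jensen's inequality gives $\hat\chi_+\ge\hat m_+^2$. Hence
$$\alpha/C\le\alpha\chi_y^2\hat\chi_+\le q_y\le q_y+v_y\le C\alpha,$$
and Theorem 2 applies. ∎

In the proportional limit with fixed $\lambda$ and $\Delta$, we have $\sigma_K\asymp1$, so $\beta_K$ may be replaced by $B$. This proves Claims 1, 3 and 4 of Takahashi (2024) for our losses, with error $O(N^{-1/2})$.

Conditions (5) also allow $\alpha\to0$ with $\Delta\asymp\sqrt\alpha$. In that regime $m/\sigma_K\asymp1$, so the minority class is very small but can still be learned.

## 4 Under-bagging with a small minority class or strong regularization

In this section we use the model of Section 3.1 under (5), with the cross-entropy loss and $M^+<M^-$. All positive examples have weight one. Unless stated otherwise, the negative weights are Bernoulli with mean $M^+/M^-$ and the bias is estimated.

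Then $B=0$, and the replica prediction for the $F$-measure is $\mathcal F_{\rm rep}=\Phi(m/\sigma_K)>1/2$. The proofs are in Appendix B.

### 4.1 When the replica formula holds

Put $\kappa=1-M^+/M^-$ and
$$\Xi=\frac\lambda\Delta\sqrt{\frac N{M^+}}\left(\sqrt{\frac{\kappa}{KM^+}}+\frac\kappa{M^+}\right),\qquad \mathcal D=\mathbb E\max_\pm d_{\rm Kol}\big(\mathcal L_K^\pm,\mathcal N(\pm m,\sigma_K^2)\big).$$

**Theorem 4 (Range of validity).** We have
$$\frac{\min(1,\Xi)}C-\frac C{\sqrt{M^+}}\ \le\ \mathcal D\ \le\ C\min(1,\Xi)+\frac C{\sqrt{M^+}}.\tag{6}$$
Along any sequence of problems with $M^+\to\infty$, the following statements hold.

1. The conditions $\mathcal D\to0$, $\ \mathbb E|\mathcal F-\mathcal F_{\rm rep}|\to0$ and $\Xi\to0$ are equivalent.
2. If $\kappa M^+\to\infty$, then
$$\beta_K=(1+o(1))\frac{\Lambda\kappa}{2M^+}+\Lambda\sqrt{\frac\kappa{KM^+}}\,Z,\qquad \Lambda=\frac{\bar\gamma_+(0,1)}{2|\partial_b\bar\gamma_+(0,1)|}\asymp1,$$
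where $Z$ converges in law to $\mathcal N(0,1)$. The second term is absent for $K=\infty$.
3. If $\kappa M^+\to\infty$ and $\Xi\to\infty$, then $\mathcal F\to0$ in probability.

For $M^-\ge2M^+$ and fixed $\Delta$, the criterion has the following special cases.

| Regime | The replica formula holds if and only if |
|---|---|
| $\lambda$ fixed, $K=1$ | $M^+\gg N^{1/2}$ |
| $\lambda$ fixed, $K=\infty$ | $M^+\gg N^{1/3}$ |
| $M^+\asymp N$ | $\lambda\ll\min\{\sqrt{KN},N\}$ |

The mechanism is simple. A bag with $k$ negative examples has a bias close to $\Lambda\log(M^+/k)$. Averaging over bags removes the fluctuation of this quantity, but its mean is positive because $-\log$ is convex. When the logits are small, this mean decides the predicted label.

**Proposition 5 (Optimality of the rate).** For Gaussian noise, any continuous law $\mathcal P$ that depends only on the bags satisfies
$$\mathbb E\,d_{\rm Kol}(\mathcal L_K^+,\mathcal P)\ge\frac1{C\sqrt{M^++M^-}}.$$

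Hence the rate in Theorem 2 cannot be improved. For Gaussian noise and $M^-\le LM^+$, combining this with (6) gives the exact order
$$\mathcal D\asymp\min(1,\Xi)+(M^+)^{-1/2}.$$

### 4.2 US and UB

**Corollary 6.** Suppose that the bias is fixed at zero, or that every bag contains exactly $M^+$ negative examples. Then
$$\mathcal F=\mathcal F_{\rm rep}+O\big((M^+)^{-1/2}\big)$$
throughout (5). Moreover, $\mathcal F_{\rm rep}$ is independent of $M^-$ for $K=1$, and strictly increasing in $M^-$ for $2\le K\le\infty$.

Takahashi derived the independence for $K=1$ from the replica equations. The comparisons of US and UB in that paper fix the bias at zero, so the failure described in Theorem 4 does not affect them.

## 5 Summary and discussions

After the bias is corrected, the replica formula for UB holds far outside the proportional limit, with an optimal error governed by the minority size alone. For Bernoulli bags, the correction is negligible exactly when $\Xi\to0$. Drawing bags of a fixed size removes it.

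Our results require smooth Lipschitz losses and $\lambda\gtrsim\Delta$. They do not cover the hinge loss, the square loss or the ridgeless limit.

## References

- Z. Bai and J. Silverstein (2010). *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed. Springer.
- P. Bellec and T. Koriyama (2023). Existence of solutions to the nonlinear equations characterizing the precise error of M-estimators. arXiv:2312.13254.
- P. Bellec and T. Koriyama (2024). Asymptotics of resampling without replacement in robust and logistic regression. arXiv:2404.02070.
- D. Burkholder (1973). Distribution function inequalities for martingales. *Ann. Probab.* 1.
- C. Cheng and A. Montanari (2024). Dimension free ridge regression. *Ann. Statist.* 52.
- L. Clarté et al. (2024). Analysis of bootstrap and subsampling in high-dimensional regularized regression. arXiv:2402.13622.
- H. Cui and Y. M. Lu (2026). Asymptotic theory of iterated empirical risk minimization, with applications to active learning. arXiv:2601.23031.
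- N. El Karoui (2018). On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. *Probab. Theory Related Fields* 170.
- P. Hall, J. S. Marron and A. Neeman (2005). Geometric representation of high dimension, low sample size data. *J. R. Stat. Soc. B* 67.
- T. Koriyama, P. Patil, J.-H. Du, K. Tan and P. Bellec (2024). Precise asymptotics of bagging regularized M-estimators. arXiv:2409.15252.
- M. Ledoux and M. Talagrand (1991). *Probability in Banach Spaces*. Springer.
- B. Loureiro et al. (2021). Learning Gaussian mixtures with generalized linear models: precise asymptotics in high-dimensions. *NeurIPS*.
- J. Lyu, K. Zhou and Y. Zhong (2025). A statistical theory of overfitting for imbalanced classification. arXiv:2502.11323.
- X. Mai and Z. Liao (2024). The breakdown of Gaussian universality in classification of high-dimensional linear factor mixtures. arXiv:2410.05609.
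- F. Mignacco et al. (2020). The role of regularization in classification of high-dimensional noisy Gaussian mixture. *ICML*.
- T. Takahashi (2024). A replica analysis of under-bagging. arXiv:2404.09779.
- C. Thrampoulidis, E. Abbasi and B. Hassibi (2018). Precise error analysis of regularized M-estimators in high dimensions. *IEEE Trans. Inf. Theory* 64.
- R. Vershynin (2011). Spectral norm of products of random and deterministic matrices. *Probab. Theory Related Fields* 150; arXiv:0812.2432.
- B. Wallace, K. Small, C. Brodley and T. Trikalinos (2011). Class imbalance, redux. *ICDM*.
- T. Zhang, C. Louart, M. Tiomoko and Z. Liao (2026). An asymptotic one-sample surrogate for non-Gaussian ERM with general convex regularization. arXiv:2611.27754.

## Appendix A. Derivation

We first show that an approximate solution of the self-consistent equations is close to the exact one. We then show that the estimator with a frozen bias provides an approximate solution. Finally we solve the bias equation.

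### A.1 Additional notations and tools

Class subscripts are omitted when they are clear. Implicit differentiation gives
$$\partial_h\gamma=-\frac{cl''}{1+\varepsilon\chi cl''},\qquad \partial_h^2\gamma=-\frac{cl'''}{(1+\varepsilon\chi cl'')^3},\qquad \partial_\chi\gamma=\varepsilon\gamma\,\partial_h\gamma.$$
Thus, for all $h$ and all $\chi\ge0$,
$$|\partial_h^j\gamma|\le Cc\quad(0\le j\le2),\qquad |\partial_\chi\gamma|+|\partial_\chi\partial_h\gamma|\le C\varepsilon c^2.\tag{7}$$
For bounded $\chi$, the third and fourth derivatives in $h$ are at most $Cc(1+c)^2$ in absolute value.

We use the following standard results, with $p\ge2$.

- **(T1)** Martingale differences satisfy $\mathbb E|\sum X_j|^p\le C_p[\mathbb E(\sum\mathbb E_{j-1}X_j^2)^{p/2}+\sum\mathbb E|X_j|^p]$ (Burkholder, 1973). For independent terms this is Rosenthal's inequality.
- **(T2)** For deterministic $u$ and $A$, we have $u\cdot z=O(|u|)$ and $z^\top Az-\operatorname{tr}A=O(\|A\|_F)$. See (T1) and Bai and Silverstein (2010, Lemma B.26).
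- **(T3)** If $Z$ has $n$ independent columns distributed as $z$, then $\mathbb E\|AZ\|\le C(\|A\|\sqrt n+\|A\|_F)$ (Vershynin, 2011, Theorem 1.1 and (1.4)).
- **(T4)** Independent centered vectors in a normed space satisfy $\mathbb E\|\sum X_j\|^p\le C_p[(\mathbb E\|\sum X_j\|)^p+\mathbb E\max_j\|X_j\|^p]$ (Ledoux and Talagrand, 1991, Theorem 6.20).
- **(T5)** A sum of independent centered variables with total variance one is within $C\sum\mathbb E|X_j|^3$ of $\mathcal N(0,1)$ in $d_{\rm Kol}$ (Berry–Esseen).

### A.2 Stability of the self-consistent equations

Let $Y=(\hat m_y,\hat Q_y,s_y)_y$ with $\hat Q_y,s_y\ge0$. Here $s_y^2$ plays the role of $\hat\chi_y+\hat v_y$. With independent standard Gaussian vectors $\xi_\pm$, put
$$W=R\sum_y\big(\hat m_ya_y+s_y\Sigma_y^{1/2}\xi_y/\sqrt n\big),\qquad r_y^2=\mathbb EW^\top\Sigma_yW.$$
Define $m_y$ and $\chi_y$ by (2). Evaluate $\gamma_y$ at $h=b+\varepsilon(m_y+r_y\zeta)$ with $\zeta\sim\mathcal N(0,1)$, and set
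$$\Psi_b(Y)=(\hat m_y^\circ,\hat Q_y^\circ,s_y^\circ)_y=\big(\rho_y\mathbb E\gamma_y,\ -\varepsilon\rho_y\mathbb E\partial_h\gamma_y,\ (\rho_y\mathbb E\gamma_y^2)^{1/2}\big)_y.$$

Definition 1 at bias $b$ is equivalent to $Y=\Psi_b(Y)$ together with
$$q_y=w_*^\top\Sigma_yw_*+\sum_{y'}T_{yy'}f_{y'}(q_{y'}),\qquad 0\le q_y\le r_y^2.\tag{8}$$
Here $T_{yy'}=\operatorname{tr}(\Sigma_yR\Sigma_{y'}R)/n$ and $f_y(q_y)=\rho_y\mathbb E\gamma_y\gamma_y'$. The copy $\gamma_y'$ uses an independent weight and a Gaussian $r_y\zeta'$ whose covariance with $r_y\zeta$ is $q_y$. One recovers $\hat\chi_y=f_y(q_y)$ and $\hat v_y=s_y^2-\hat\chi_y$.

By (7), all the maps $\Psi_b$ take values in one box $\mathcal Y$ of size $C$. On this box, $|m_y|+r_y\le C\omega$ and $\chi_y\le L$.

From now on $|b|\le b_0$, and constants may depend on $b_0$. Put
$$\varsigma_y^2=\rho_y\mathbb Ec^2,\qquad \Omega=\{|\zeta|\le1,\ c\le2\max(L_1,L_2)\}.$$
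By Assumption 3, this truncation of $c$ retains at least half of $\mathbb Ec$ and of $\mathbb Ec^2$. On $\Omega$, the argument $t=h+\varepsilon\chi\gamma$ of the loss is bounded, so $|l'|$ and $l''$ are at least $1/C$. Therefore
$$|\hat m_y^\circ|\ge1/C,\qquad s_y^\circ\ge\varsigma_y/C.\tag{9}$$

**Lemma 7.**

1. $\Psi_b$ has a unique fixed point $Y(b)$, and $|Y-Y(b)|\le C|Y-\Psi_b(Y)|$ on $\mathcal Y$.
2. Let $P_*(b)=\hat m_++\hat m_-$ at $Y(b)$. Then $P_*$ has a unique zero $B$ in $\mathbb R$, and $|B|$ is bounded by a constant independent of $b_0$. Also $P_*(b)-P_*(b')\ge(b'-b)/C$ for $-b_0\le b<b'\le b_0$.
3. At $Y(b)$, equation (8) has a unique solution. A point of $\prod_y[0,r_y^2]$ that satisfies (8) up to an error $\vartheta$ lies within $C\vartheta$ of it.

*Proof.* Brouwer's theorem gives a fixed point of $\Psi_b$.

Consider two pairs $(Y_i,b_i)$, $i=1,2$, with $Y_i\in\mathcal Y$. Let $\delta$ denote the difference of their values. Put $\varrho=\sum_i|Y_i-\Psi_{b_i}(Y_i)|$ and $P^\circ=\hat m_+^\circ+\hat m_-^\circ$. In any Hilbert space, for $k_1,k_2\ge0$, Cauchy–Schwarz gives
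$$\langle k_1u_1-k_2u_2,u_1-u_2\rangle\ge(k_1|u_1|-k_2|u_2|)(|u_1|-|u_2|).\tag{10}$$

Subtract the two equations for $R^{-1}W$ and take the $L^2$ inner product with $\delta W$. Since $\mathbb E[\xi_y^\top\Sigma_y^{1/2}W]/\sqrt n=s_y\chi_y$, inequality (10) gives
$$\mathbb E|\delta W|^2\le\sum_y\big[\delta\hat m\,\delta m-\delta(\hat Qr)\,\delta r+\delta s\,\delta(s\chi)\big].$$
We also have
$$|\delta m|+|\delta r|+|\delta(s\chi)|\le C(\mathbb E|\delta W|^2)^{1/2}\le C|\delta Y|.\tag{11}$$

Next put $J=-\varepsilon^{-1}\sum_y\rho_y\mathbb E[\delta\gamma\,\delta t]$. Since $\gamma=-cl'(t)$ and $0<l''\le C$,
$$\sum_y\rho_y\mathbb E[(\delta\gamma)^2/c]\le C\varepsilon J,$$
with the convention $0/0=0$. Substitute $t=b+\varepsilon(m+r\zeta+\chi\gamma)$ into $J$. Gaussian integration by parts gives $\rho\,\mathbb E\gamma\zeta=-\hat Q^\circ r$. With (10), this yields
$$J\le-\varepsilon^{-1}\delta b\,\delta P^\circ-\sum_y\big[\delta\hat m^\circ\delta m-\delta(\hat Q^\circ r)\,\delta r+\delta s^\circ\delta(s^\circ\chi)\big].$$
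Add the two inequalities and write $\mathcal E^2=\mathbb E|\delta W|^2+J$. Then
$$\mathcal E^2\le-\varepsilon^{-1}\delta b\,\delta P^\circ+C\varrho(\varrho+|\delta Y|).\tag{12}$$

By Cauchy–Schwarz, $|\delta(s^{\circ2})|\le CJ^{1/2}(\rho\,\mathbb Ec^3)^{1/2}\le C\mathcal E\varsigma$. Together with (9), (11) and $s_1\delta\chi=\delta(s\chi)-\chi_2\delta s$, this gives
$$|\delta s|+\varsigma|\delta\chi|\le C(\mathcal E+\varrho).\tag{13}$$

*Part 1.* If $\delta b=0$, then (7) gives
$$|\delta\hat m^\circ|+|\delta\hat Q^\circ|\le C(|\delta m|+|\delta r|+\varsigma^2|\delta\chi|).$$
Hence $|\delta Y|\le C(\mathcal E+\varrho)$. Now (12) gives $|\delta Y|\le C\varrho$. This proves part 1 and shows that $Y(b)$ is continuous.

*Part 2.* Take $\varrho=0$. In class $+$, write
$$\delta b=\delta t-\varepsilon(\delta m+\zeta\delta r+\chi_1\delta\gamma+\gamma_2\delta\chi).$$
Take the $L^2$ norm for the measure $\rho_+\mathbb E[c\,1_\Omega\,\cdot\,]$, whose mass is $\asymp1$. The squared norms of $\delta t$ and $\delta\gamma$ are at most $C\varepsilon J$. The norm of $\gamma_2\delta\chi$ is at most $C\varsigma|\delta\chi|$. By (11)–(13),
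$$(\delta b)^2\le C\varepsilon\mathcal E^2\le-C\,\delta b\,\delta P_*.$$
This is the asserted bound on the slope.

Since $l_+$ is nonnegative, convex and decreasing, $l_+'(+\infty)=0$. Also $0\le\gamma_+\le c|l_+'(h)|$. Hence $\hat m_+^\circ\to0$ as $b\to\infty$, uniformly on $\mathcal Y$. For all $b\ge0$, the argument $t$ is bounded below on $\Omega$, so $\hat m_-^\circ\le-1/C$. Thus $P_*<0$ to the right of a constant. By the same argument, $P_*>0$ to the left of a constant. Part 2 follows.

*Part 3.* Since $0\le f_y\le s_y^2$, the right side of (8) maps $\prod_y[0,r_y^2]$ into itself, so a solution exists. Gaussian interpolation gives
$$0\le f_y'=\varepsilon^2\rho_y\mathbb E[\partial_h\gamma_y\,\partial_h\gamma_y']\le C.$$
Since $\varepsilon\chi|\partial_h\gamma|\le1$, we have $\chi_yf_y'\le\hat Q_y$. Since $R\succeq I/C$,
$$\sum_{y'}T_{yy'}\hat Q_{y'}=\chi_y-\tfrac1n\operatorname{tr}\Sigma_yR^2\le(1-1/C)\chi_y.$$
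The vector $(\chi_+,\chi_-)$ is positive. So for any diagonal matrix $\mathsf D$ of values of $f'_\pm$, the nonnegative matrix $T\mathsf D$ has spectral radius at most $1-1/C$. It is a $2\times2$ matrix with bounded entries, so the adjugate formula gives $\|(I-T\mathsf D)^{-1}\|\le C$. The mean value theorem completes the proof. ∎

We now fix a constant $b_0\ge\max(L,|B|+1)$.

### A.3 Removing one example

In Sections A.3–A.5, $w=w(b)$ minimizes (1) with the bias frozen at $b$, and no bag is discarded. Put
$$t_\mu=b+\varepsilon x_\mu\cdot w,\qquad g_\mu=-c_\mu l'(t_\mu),\qquad D_\mu=\varepsilon c_\mu l''(t_\mu).$$
The optimality condition and the inverse Hessian are
$$w=\frac1n\sum_\mu g_\mu x_\mu,\qquad G=\Big(I+\frac1n\sum_\mu D_\mu x_\mu x_\mu^\top\Big)^{-1}.$$
We write $w',G',\dots$ for a second independent bag. A superscript $\mu$ means that the weights of example $\mu$ are set to zero.

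Let $\pi_\mu=c_\mu(1+c_\mu)^j$ and $\Gamma=(1+n^{-1}\sum\pi_\mu)^j$, where the fixed exponent $j$ may increase from line to line. When two bags are involved, use $c_\mu+c_\mu'$ in these definitions. We need two conditional versions of $O(\cdot)$.

- $X\prec\vartheta$ means that, given all weights, the $L^p$ norm of $X$ is at most $C_p\Gamma\vartheta$ for every $p$.
- $X=O_\mu(\vartheta)$ means that, given only the weights of example $\mu$, this norm is at most $C_p\pi_\mu\vartheta$.

Assumption 3 and (T1) give $\pi_\mu=O(1)$, $\Gamma=O(1)$ and $\sum_\mu\mathbb E\pi_\mu^p\le C_pn$. So for independent weights and deterministic $\vartheta$, the bound $X\prec\pi_\mu\vartheta$ implies $X=O_\mu(\vartheta)$. All bounds stated with $\prec$ hold for every configuration of weights and every $b\in\mathbb R$.

Define
$$\|u\|_*=\max_y|a_y\cdot u|+\omega|u|.$$
Then $\|u\|_*\le C|u|$ and $\|a_y\|_*\le C\omega$. By (T2), for $u$ and $A$ independent of $x_\mu$, and conditionally on them,
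$$u\cdot x_\mu=O(\|u\|_*),\qquad \tfrac1nx_\mu^\top Ax_\mu=\tfrac1n\operatorname{tr}A\Sigma_y+O(\omega\|A\|/\sqrt n).\tag{14}$$
In particular, $|x_\mu|\prec\sqrt n$ and $\|x_\mu\|_*\prec\omega\sqrt n$.

**Lemma 8.** Suppose that $\phi_\nu\prec\pi_\nu\vartheta$ for all $\nu$. Then $u=n^{-1}\sum\phi_\nu x_\nu$ satisfies $|u|\prec\vartheta$ and $\|u\|_*\prec\omega\vartheta$. Moreover, $\|n^{-1}\sum\phi_\nu x_\nu x_\nu^\top\|_F\prec\sqrt n\,\vartheta$.

*Proof.* Put $\bar c_\nu=\min(c_\nu,1)$ and $S=n^{-1}\sum\bar c_\nu x_\nu x_\nu^\top$. We first show that $\|S\|\prec1$.

Sort each class by decreasing $\bar c_\nu$ and split it into blocks of $n$ examples, the last possibly shorter. The block maxima of $\bar c_\nu$ sum to at most $2+n^{-1}\sum\bar c_\nu$. Within a block, (T2) bounds the $L^p$ norm of $\max_\nu|\Sigma^{1/2}z_\nu|^2$ by $Ln+C_pn^{1/p+1/2}\le C_pn$. By (T3) and (T4), the data matrix of the block has norm $O(\sqrt n)$. Summing over blocks gives $\|S\|\prec1$.

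Cauchy–Schwarz now gives
$$|u|^2\le\frac{\|S\|}n\sum_\nu\frac{\phi_\nu^2}{\bar c_\nu}.\tag{15}$$
The bound on $\|u\|_*$ follows because $a_y\cdot x_\nu\prec\omega$. For the last claim, expand the squared Frobenius norm and use
$$2|\phi_\nu\phi_{\nu'}|\le\phi_\nu^2\bar c_{\nu'}/\bar c_\nu+\phi_{\nu'}^2\bar c_\nu/\bar c_{\nu'}.$$
The result is at most $\|S\|n^{-1}\sum_\nu\phi_\nu^2|x_\nu|^2/\bar c_\nu\prec n\vartheta^2$. ∎

Lemma 8 gives $|w|\prec1$ and $\|w\|_*\prec\omega$. It also gives
$$|Ga_y-a_y|\le\Big|\frac1n\sum_\nu D_\nu(x_\nu\cdot a_y)x_\nu\Big|\prec\omega.$$
Hence $\sup_{u\ne0}\|Gu\|_*/\|u\|_*\prec1$. The same bounds hold for $w^\mu$ and $G^\mu$.

**Lemma 9.** Put $\tau_\mu=x_\mu^\top G^\mu x_\mu/n$ and $\tilde g_\mu=\gamma(b+\varepsilon x_\mu\cdot w^\mu,c_\mu;\tau_\mu)$. Then
$$d_\mu:=w-w^\mu=\tilde g_\mu G^\mu x_\mu/n+e_\mu,\qquad |e_\mu|\prec\pi_\mu\omega^2/n.$$

*Proof.* For $\nu\ne\mu$, the vector $G^\mu x_\nu$ is independent of $x_\mu$. By (14),
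$$x_\nu^\top G^\mu x_\mu/n\prec\omega/\sqrt n.\tag{16}$$
Evaluate the gradient of the objective at $w^\mu+\tilde g_\mu G^\mu x_\mu/n$. Example $\mu$ contributes exactly $-\tilde g_\mu x_\mu/n$. Expand the other terms around $w^\mu$. The constant term vanishes by optimality, and the linear term equals $\tilde g_\mu x_\mu/n$.

By (16), what remains is $n^{-1}\sum_{\nu\ne\mu}\phi_\nu x_\nu$ with $\phi_\nu\prec c_\nu c_\mu^2\omega^2/n$. Lemma 8 bounds its norm, and the objective is 1-strongly convex. ∎

Lemma 9 has the following consequences:
$$|d_\mu|\prec\frac{\pi_\mu}{\sqrt n},\qquad x_\nu\cdot d_\mu\prec\frac{\pi_\mu\omega}{\sqrt n}\ \ (\nu\ne\mu),\qquad g_\mu-\tilde g_\mu\prec\frac{\pi_\mu\varepsilon\omega}{\sqrt n}.\tag{17}$$
Also, if $u$ does not depend on $x_\mu$ and $\|u\|_*\prec\vartheta$, then
$$u\cdot d_\mu\prec\pi_\mu\vartheta/n.\tag{18}$$

For deterministic $\vartheta$, say that $X$ has *influence* $\vartheta$ if $X-X^\mu\prec\pi_\mu\vartheta/n$ for all $\mu$.

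**Lemma 10.** For deterministic $u$ and $A$, the variable $u\cdot w$ has influence $\|u\|_*$. The variables $w^\top Aw$, $w^\top Aw'$ and $n^{-1}\operatorname{tr}AG$ have influence $\|A\|$. For independent weights, a variable with influence $\vartheta$ satisfies $X-\mathbb EX=O(\vartheta/\sqrt n)$.

*Proof.* The claims about linear and quadratic forms follow from (17) and (18).

For the trace, put
$$E=\frac1n\sum_{\nu\ne\mu}(D_\nu-D_\nu^\mu)x_\nu x_\nu^\top,\qquad \tilde G=((G^\mu)^{-1}+E)^{-1}.$$
Then $\|\tilde G\|\le1$, and $\|E\|_F\prec\pi_\mu$ by (17) and Lemma 8. The matrix $G-\tilde G$ has rank at most one and norm $\prec\pi_\mu$. Furthermore,
$$\tilde G-G^\mu=-G^\mu EG^\mu+G^\mu E\tilde GEG^\mu,$$
and the last term has trace norm at most $\|E\|_F^2$.

For the first term, put $k_\nu=x_\nu^\top G^\mu AG^\mu x_\nu/n\prec\|A\|$. A Taylor expansion of $D_\nu-D_\nu^\mu$ and (17) give
$$\tfrac1n\operatorname{tr}AG^\mu EG^\mu-u\cdot d_\mu\prec\frac{\pi_\mu\|A\|}n,\qquad u=\frac{\varepsilon^2}n\sum_{\nu\ne\mu}c_\nu l'''(t_\nu^\mu)k_\nu x_\nu.$$
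This $u$ does not depend on $x_\mu$, and $|u|\prec\|A\|$. So (18) proves the claim about the trace.

Finally, reveal the examples and their weights one at a time. The martingale differences of $X$ are $X_\mu=(\mathbb E_\mu-\mathbb E_{\mu-1})(X-X^\mu)$. Apply Minkowski's inequality to the integral over the weights of example $\mu$. It bounds the $L^{p/2}$ norm of $\mathbb E_{\mu-1}X_\mu^2$ by $C_p\vartheta^2\mathbb E\pi_\mu^2/n^2$. Also $\mathbb E|X_\mu|^p\le C_p(\vartheta/n)^p\mathbb E\pi_\mu^p$. Now apply (T1). ∎

We will also use
$$|(\tilde G-G^\mu)x_\mu|\le|EG^\mu x_\mu|\prec\pi_\mu,\tag{19}$$
which follows from (16), (17) and Lemma 8.

### A.4 The estimator at a frozen bias

The weights are independent until the last paragraph of Section A.5.

**Lemma 11.** Let $x$ be an input of class $y$. Let $u_1,u_2$ be independent of $x$, with $|u_j|=O(1)$. In case (I), suppose that each coordinate of $u_j$ is $O(n^{-1/2})$. Suppose that
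$$a_y\cdot u_j=\mathsf m_j+O(\vartheta),\qquad u_j^\top\Sigma_yu_k=\mathsf Q_{jk}+O(\vartheta),$$
where $\vartheta\ge\omega/\sqrt n$, and $\mathsf m$ and $\mathsf Q\succeq0$ are deterministic and bounded. If the derivatives of $\varphi:\mathbb R^2\to\mathbb R$ of orders one to three are bounded by $1+|t|$ at each point $t$, then
$$|\mathbb E\varphi(x\cdot u_1,x\cdot u_2)-\mathbb E\varphi(\mathcal N(\mathsf m,\mathsf Q))|\le C\vartheta.$$

*Proof.* In case (I), replace the noise coordinates by Gaussians one at a time. The first two moments agree. So Taylor's formula and Hölder's inequality bound the total error by $CN\|\Sigma_y\|^{3/2}n^{-3/2}$. This is at most $C\omega/\sqrt n$, because $N\|\Sigma_y\|\le Ln$.

For Gaussian noise, the pair is Gaussian given $u_1,u_2$. Interpolate linearly between its mean and covariance and $(\mathsf m,\mathsf Q)$. The derivative along the interpolation involves only first and second derivatives of $\varphi$, multiplied by terms that are $O(\vartheta)$. ∎

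**Proposition 12.** For $|b|\le b_0$, take the solution of (2)–(3) at bias $b$. For deterministic $u$ and $A$,
$$\begin{aligned}u\cdot w&=u\cdot w_*+O(\|u\|_*/\sqrt n),\\ w^\top Aw'&=w_*^\top Aw_*+\operatorname{tr}A\mathsf C+O(\|A\|/\sqrt n),\\ w^\top Aw&=w_*^\top Aw_*+\operatorname{tr}A(\mathsf C+\mathsf V)+O(\|A\|/\sqrt n).\end{aligned}\tag{20}$$
Moreover, $n^{-1}\operatorname{tr}\Sigma_yG=\chi_y+O(\omega^2/\sqrt n)$.

*Proof.* Put $\bar w=\mathbb Ew$, $\mathring w=w-\bar w$ and $\bar G=\mathbb EG$. Define the finite-size parameters
$$\tilde m_y=a_y\cdot\bar w,\quad \tilde\chi_y=\tfrac1n\operatorname{tr}\Sigma_y\bar G,\quad \tilde q_y=\mathbb Ew^\top\Sigma_yw',\quad \tilde v_y=\mathbb Ew^\top\Sigma_yw-\tilde q_y.$$
The last two are nonnegative, because $w$ and $w'$ are iid given the data.

In Steps 1–4, the hatted parameters denote the right sides of (3) evaluated at these finite-size parameters. The objects $R,w_*,\mathsf C,\mathsf V$ are built from them.

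*Step 1: a single example.* By (14) and Lemma 10, $\tau_\mu=\tilde\chi_y+O(\omega/\sqrt n)$. This variable does not depend on $c_\mu$. Put $\gamma_\mu=\gamma(b+\varepsilon x_\mu\cdot w^\mu,c_\mu;\tilde\chi_y)$. Lemma 9 and (7) give
$$g_\mu=\gamma_\mu+O_\mu\Big(\frac{\varepsilon\omega}{\sqrt n}\Big),\qquad \frac{D_\mu}{1+\tau_\mu D_\mu}=-\varepsilon\partial_h\gamma_\mu+O_\mu(n^{-1/2}).\tag{21}$$

Below we apply Lemma 11 conditionally on the weights of example $\mu$. The random vectors are $w^\mu$, $w'^\mu$, and bounded linear images of $w^\mu-\bar w$ and $w'^\mu-\bar w$. Lemma 10 supplies the required concentration. In case (I), permutation symmetry makes $\bar w$ a multiple of $\mathbf 1_N$. Its coordinates are then at most $C/\sqrt N\le C/\sqrt n$, so Lemma 10 also supplies the condition on coordinates.

*Step 2: the resolvent.* Let $\|A\|\le1$. The definition of $G$ gives
$$\operatorname{tr}A=\operatorname{tr}AG+\frac1n\sum_\mu D_\mu x_\mu^\top AGx_\mu.$$
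By the Sherman–Morrison formula, $Gx_\mu=\tilde Gx_\mu/(1+D_\mu x_\mu^\top\tilde Gx_\mu/n)$. Using (19), (14), (21) and Lemma 10, we get
$$\tfrac1nD_\mu x_\mu^\top AGx_\mu=-\varepsilon\partial_h\gamma_\mu\cdot\tfrac1n\operatorname{tr}A\bar G\Sigma_y+O_\mu(n^{-1/2}).$$
Take expectations with Lemma 11 and sum over $\mu$. This gives $n^{-1}\operatorname{tr}A=n^{-1}\operatorname{tr}A\bar GR^{-1}+O(n^{-1/2})$. Replacing $A$ by $RA$, we obtain
$$\tfrac1n\operatorname{tr}A(\bar G-R)=O(\|A\|/\sqrt n).\tag{22}$$

*Step 3: the mean.* Let $|u|=1$, with $u$ a multiple of $\mathbf 1_N$ in case (I). We have $u\cdot\bar w=n^{-1}\sum\mathbb E[g_\mu\,u\cdot x_\mu]$. Apply (21), then Lemma 11 with $\vartheta=\omega/\sqrt n$, and then Gaussian integration by parts. The result is
$$u\cdot\Big(R^{-1}\bar w-\sum_y\hat m_ya_y\Big)=O(\|u\|_*/\sqrt n).$$
In case (I) this extends to every $u$. Indeed, the vector in parentheses is a multiple of $\mathbf 1_N$, and projection onto $\mathbf 1_N$ does not increase $\|\cdot\|_*$.

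Since $\|R-I\|\le C\omega^2$, we have $\|Ru\|_*\le C\|u\|_*$. Replacing $u$ by $Ru$ gives
$$u\cdot(\bar w-w_*)=O(\|u\|_*/\sqrt n).\tag{23}$$

*Step 4: the covariances.* Let $\|A\|\le1$. We have $\mathbb E\mathring w'^\top A\mathring w=n^{-1}\sum\mathbb E[g_\mu\mathring w'^\top Ax_\mu]$. Lemmas 9 and 10, with (14) and (22), give
$$\mathring w'^\top Ax_\mu=(w'^\mu-\bar w)^\top Ax_\mu+\gamma'_\mu\cdot\tfrac1n\operatorname{tr}RA\Sigma_y+O_\mu(n^{-1/2}).$$
Multiply by $g_\mu$ and use (21). Apply Lemma 11 with $\vartheta=C/\sqrt n$ to the pairs $(w^\mu,A^\top(w'^\mu-\bar w))$ and $(w^\mu,w'^\mu)$. Gaussian integration by parts in the first pair yields
$$\mathbb E\mathring w'^\top A\mathring w=-\sum_y\hat Q_y\mathbb E\mathring w'^\top A\Sigma_y\mathring w+\frac1n\sum_y\hat\chi_y\operatorname{tr}RA\Sigma_y+O(n^{-1/2}).$$
Replace $A$ by $AR$. The same computation applies to a single bag, with $\hat\chi_y+\hat v_y$ in place of $\hat\chi_y$. Hence
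$$\mathbb E\mathring w'^\top A\mathring w=\operatorname{tr}A\mathsf C+O\Big(\frac{\|A\|}{\sqrt n}\Big),\qquad \mathbb E\mathring w^\top A\mathring w=\operatorname{tr}A(\mathsf C+\mathsf V)+O\Big(\frac{\|A\|}{\sqrt n}\Big).\tag{24}$$

*Step 5: closing the equations.* By (22)–(24), the finite-size parameters satisfy (2) up to $C/\sqrt n$.

By the derivative bounds of Section A.1 and Gaussian interpolation, the averages defining $\hat m,\hat Q,s^2$ and $f$ are Lipschitz in $\chi$ and in the Gaussian means and covariances. For $s^2$ the Lipschitz constant is $C\varsigma^2$, so (9) lets us take square roots. Therefore $|Y-\Psi_b(Y)|\le C/\sqrt n$, and Lemma 7(1) gives $|Y-Y(b)|\le C/\sqrt n$.

It follows that $(\min(\tilde q_y,r_y^2))_y$ satisfies the exact equation (8) up to $C/\sqrt n$. By Lemma 7(3), all hatted parameters are within $C/\sqrt n$ of their exact values.

Passing to the exact values changes $R$ by at most $C\omega^2/\sqrt n$ in operator norm. It changes $u\cdot w_*$ by at most $C\|u\|_*/\sqrt n$. It changes $\mathsf C$ and $\mathsf V$ by at most $C/\sqrt n$ in trace norm. The proposition now follows from (22)–(24) and Lemma 10. ∎

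### A.5 The bias equation

Fix $|b|\le b_0$, and define $\bar\gamma$ from the solution at this bias. For $b'\in\mathbb R$, put
$$P_n(b')=\frac1n\sum_\mu g_\mu(b'),\qquad \bar P(b')=\frac1n\sum_\mu\bar\gamma(b',c_\mu),\qquad H=P_n-\bar P.$$

**Lemma 13.** We have $H(b)=O(\varepsilon\omega/\sqrt n)$. Moreover, $H'(b')\prec\varepsilon\omega$ for each $b'\in\mathbb R$, with constants independent of $b'$.

*Proof.* We compare both sums with the case of mutually orthogonal inputs. Put
$$\chi_y^0=\tfrac1n\operatorname{tr}\Sigma_y,\qquad \gamma_\mu^0=\gamma(b',c_\mu;\chi_y^0),\qquad t_\mu^0=b'+\varepsilon\chi_y^0\gamma_\mu^0.$$
A dot denotes a derivative in $b'$.

Since $0\preceq I-G^\mu\preceq(G^\mu)^{-1}-I$, we have $n^{-1}\operatorname{tr}\Sigma_y(I-G^\mu)\prec\omega^2$. With (14), this gives $\tau_\mu-\chi_y^0\prec\omega$. We also have $x_\mu\cdot w^\mu\prec\omega$ and $|\chi_y-\chi_y^0|+|m_y|+r_y\le C\omega$. Lemma 9 and (7) now give, for every $b'$,
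$$t_\mu-t_\mu^0\prec(1+\pi_\mu)\varepsilon\omega,\qquad |g_\mu-\gamma_\mu^0|+|\bar\gamma-\gamma_\mu^0|+|\dot{\bar\gamma}-\dot\gamma_\mu^0|\prec\pi_\mu\varepsilon\omega.\tag{25}$$

*The value at $b$.* Use (21), Proposition 12, and Lemma 11 with $\vartheta=\omega/\sqrt n$. Each derivative of $t\mapsto\gamma(b+\varepsilon t,c;\chi)$ carries a factor $\varepsilon$. Hence
$$|\mathbb E[g_\mu\mid c_\mu]-\bar\gamma(b,c_\mu)|\le C\pi_\mu\varepsilon\omega/\sqrt n,$$
and so $|\mathbb EH(b)|\le C\varepsilon\omega/\sqrt n$. Next,
$$H-H^\mu=\frac{g_\mu-\bar\gamma(b,c_\mu)}n+\frac1n\sum_{\nu\ne\mu}(g_\nu-g_\nu^\mu).$$
By Taylor's formula and (17), the second term equals $-u\cdot d_\mu$ up to an error $\prec\pi_\mu\varepsilon^2\omega^2/n$. Here $u=n^{-1}\sum_{\nu\ne\mu}D_\nu^\mu x_\nu$, and $\|u\|_*\prec\varepsilon\omega$ by Lemma 8. By (18) and (25), $H(b)$ has influence $\varepsilon\omega$. Lemma 10 proves the first claim.

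*The derivative.* Differentiation gives $\dot w=n^{-1}\sum\dot g_\mu x_\mu$ and
$$\dot g_\mu=-c_\mu l''(t_\mu)(1+\varepsilon x_\mu\cdot\dot w),\qquad \dot\gamma_\mu^0=-c_\mu l''(t_\mu^0)(1+\varepsilon\chi_y^0\dot\gamma_\mu^0).$$
Now let $u=n^{-1}\sum\dot\gamma_\nu^0x_\nu$. Its coefficients depend only on the weights. Separating the term $\nu=\mu$ and using (14) and Lemma 8, we get
$$x_\mu\cdot u-\chi_y^0\dot\gamma_\mu^0\prec(1+\pi_\mu)\omega.$$
Together with (25), this gives
$$\phi_\mu:=\dot\gamma_\mu^0+c_\mu l''(t_\mu)(1+\varepsilon x_\mu\cdot u)\prec\pi_\mu\varepsilon\omega.$$
Since $G^{-1}(u-\dot w)=n^{-1}\sum\phi_\mu x_\mu$, Lemma 8 gives $|u-\dot w|\prec\varepsilon\omega$. Therefore
$$\frac1n\sum_\mu(\dot g_\mu-\dot\gamma_\mu^0)=-\frac1n\sum_\mu\phi_\mu+\Big(\frac1n\sum_\mu D_\mu x_\mu\Big)\cdot(u-\dot w)\prec\varepsilon\omega.$$
The last bound in (25) completes the proof. ∎

By (T1), $\bar P(b)=P_*(b)+O(n^{-1/2})$. Hence
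$$P_n(b)=P_*(b)+O(n^{-1/2})\qquad(|b|\le b_0).\tag{26}$$

*Fixed-size bags.* Order the negative examples at random, and independently draw $k\sim\mathrm{Bin}(M^-,k_0/M^-)$. The first $k$ examples form a Bernoulli bag, and the first $k_0$ form a fixed-size bag. These bags differ in $|k-k_0|=O(\sqrt n)$ places. The influence bounds hold for every configuration of weights, so we may change these places one at a time. A variable with influence $\vartheta$ then changes by $O(\vartheta/\sqrt n)$ in total. Thus (20), Lemma 13 and (26) also hold for fixed-size bags.

### A.6 Distribution of the prediction

**Proof of Theorem 1.** Lemma 7 gives existence and uniqueness. Suppose first that the bias is estimated.

*A first bound on the bias.* On an admissible bag the objective is coercive and strictly convex. The function $P_n$ is decreasing, and $\hat b$ is its zero.

Comparison with $(w,b)=(0,0)$ bounds $n^{-1}\sum c_\mu l(t_\mu)$ by $C\Gamma$. Convexity gives $l_\pm(t)\ge\mp t/C$. Each class has total weight at least $n/C$, and (15) gives $\sup_b|w(b)|\prec1$. Applying the lower bound on the loss to each class in turn, we obtain $\hat b=O(1)$.

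By Lemma 7(2), (26) and Markov's inequality, for $0<t\le1$,
$$\mathbb P(\text{the bag is admissible and }|\hat b-B|>t)\le C_p(t\sqrt n)^{-p}.$$
Together with $\hat b=O(1)$ and the bound on the probability of an inadmissible bag, this yields
$$\hat b-B=O(n^{-1/2}).\tag{27}$$

*The weight vector.* The vector $\dot w$ minimizes
$$u\mapsto\frac1n\sum_\mu c_\mu l''(t_\mu)(1+\varepsilon x_\mu\cdot u)^2+\varepsilon|u|^2.$$
Comparison with $u=0$ and Cauchy–Schwarz give, for deterministic $u$,
$$\sup_b|u\cdot\dot w|\le C\Big(\frac1n\sum c_\mu\Big)^{1/2}\Big(\frac1n\sum c_\mu(u\cdot x_\mu)^2\Big)^{1/2}\prec\|u\|_*.$$
Also $\dot w=-Gn^{-1}\sum c_\mu l''(t_\mu)x_\mu$, so (15) gives $\sup_b|\dot w|\prec1$.

By (27), the estimates (20) at $b=B$ therefore remain true with $\hat w$ in place of $w$. Inadmissible bags contribute no larger error, because their indicator is $O(n^{-1/2})$, while $u\cdot w=O(\|u\|_*)$ and $|w|=O(1)$.

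*The refined bound on the bias.* Use Lemma 13 with $b=B$. We have
$$|H(\hat b)-H(B)|\le\big(1+n(\hat b-B)^2\big)\int_{\mathbb R}\frac{|H'(b')|}{1+n(b'-B)^2}\,db'.$$
Minkowski's inequality, Hölder's inequality and (27) give $H(\hat b)=O(\varepsilon\omega/\sqrt n)$.

On an admissible bag, $\sum c_\mu\le Cn$, and each class satisfies $\sum c_\mu1\{c_\mu\le C\}\ge n/C$. The argument used for the sign of $P_*$ in Lemma 7 then shows that the strictly decreasing function $\bar P$ has a zero $\beta$ with $|\beta|\le C$. The same bounds give $-\bar P'\ge1/C$ on $[\beta-1,\beta+1]$. Since $\bar P(\hat b)=-H(\hat b)$,
$$\min(1,|\hat b-\beta|)\le C|H(\hat b)|.$$
Multiply by $1+|\hat b-\beta|=O(1)$. On an inadmissible bag, $\hat b=\beta=0$. Hence
$$\hat b-\beta=O(\varepsilon\omega/\sqrt n).\tag{28}$$

*Averaging.* For a fixed bias, (27) and (28) are trivial and (20) applies directly. In either case, the quadratic form in $w_K$ is an average of $K$ terms with a single bag and $K(K-1)$ terms with two independent bags. So Minkowski's inequality turns (20), (27) and (28) into the four assertions, with constants independent of $K$. For $K=\infty$, use the conditional Jensen inequality. The same argument gives
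$$u\cdot(w_K-w_*)=O(\|u\|_*/\sqrt n).\tag{29}$$
∎

**Proof of Theorem 2.** For two normal laws,
$$d_{\rm Kol}\big(\mathcal N(\theta',\sigma'^2),\mathcal N(\theta,\sigma^2)\big)\le C\left(\frac{|\theta'-\theta|}\sigma+\frac{|\sigma'^2-\sigma^2|}{\sigma^2}\right).$$
Here $\sigma\ge\varepsilon\omega/\sqrt L$, so Theorem 1 proves case (G).

In case (I), we have $\omega^2\le Lr_y^2\le C\|\Sigma_y\|\le Cn/N$. Also $w_*$ is a multiple of $\mathbf 1_N$ with bounded norm. By (29), every coordinate of $w_K$ is $O(N^{-1/2})$. When the actual variance is at least $\sigma^2/2$, (T5) therefore adds an error of at most
$$C\sum_i|w_{K,i}|^3=O(N^{-1/2})=O(n^{-1/2}).$$
By Theorem 1, the indicator of the complementary event is $O(n^{-1/2})$.

The assertion about $\mathcal F$ follows because the harmonic mean is Lipschitz on $[0,1]^2$. ∎

## Appendix B. On Bernoulli subsampling

Here $n=M^+$. For any function $\varphi$ with $\varphi(0)=0$, both classes satisfy $\rho_y\mathbb E\varphi(c)=\varphi(1)$. Hence $\Psi_b$ does not depend on $M^-$.

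Since $l_-(t)=l_+(-t)$, the map $\Psi_0$ commutes with exchanging the classes and reversing the signs of the $\hat m_y$. Uniqueness gives $\hat m_-=-\hat m_+$ at $b=0$, so $B=0$. By (2), (9) and Corollary 3, we have $0<m/\sigma_K\le C$.

**Proof of Theorem 4.** Let $k$ be the number of negative examples in a bag, and put $U=(k-n)/n$. The bag is admissible exactly when $n/2\le k\le2n$. Since $M^->M^+$, we have $n\kappa\ge1/2$. The moments of the binomial law give
$$\mathbb EU=0,\qquad \mathbb EU^2=\frac\kappa n,\qquad \mathbb EU^4\le\frac{3\kappa^2}{n^2}+\frac\kappa{n^3}\le\frac{5\kappa^2}{n^2}.$$

By symmetry, $\bar\gamma_-(b,1)=-\bar\gamma_+(-b,1)$. So (4) reads
$$\psi(\beta)=\log(n/k),\qquad \psi(b)=\log\frac{\bar\gamma_+(-b,1)}{\bar\gamma_+(b,1)}.$$
The function $\psi$ is odd and $\psi'(0)=1/\Lambda$. On bounded intervals, $\psi'\ge1/C$ and the first three derivatives of $\psi$ are bounded. Since $|\beta|\le C$, Taylor's formula gives
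$$|\beta|\le C|U|,\qquad |\beta+\Lambda U|\le CU^2,\qquad |\beta+\Lambda U-\Lambda U^2/2|\le C|U|^3.\tag{30}$$
These bounds also hold for inadmissible bags, where $\beta=0$ and $|U|>1/2$. Consequently,
$$\mathbb E\beta=\frac{\Lambda\kappa}{2n}\big(1+O(n^{-1/2})\big),\qquad \operatorname{Var}\beta=\frac{\Lambda^2\kappa}n\big(1+O(n^{-1/2})\big),\qquad \mathbb E\beta^4\le\frac{C\kappa^2}{n^2}.$$

For $n\ge C$, both the $L^2$ and the $L^4$ norms of $\beta_K/\sigma_K$ are therefore $\asymp\Xi$. The Paley–Zygmund inequality gives
$$\mathbb E\min(1,|\beta_K|/\sigma_K)\asymp\min(1,\Xi).\tag{31}$$
The distance between $\mathcal N(\beta_K\pm m,\sigma_K^2)$ and $\mathcal N(\pm m,\sigma_K^2)$ is
$$2\Phi\Big(\frac{|\beta_K|}{2\sigma_K}\Big)-1\asymp\min\Big(1,\frac{|\beta_K|}{\sigma_K}\Big).$$
Corollary 3 and the triangle inequality now prove (6). For bounded $n$, (6) holds after enlarging $C$.

*Part 1.* Put $\theta=m/\sigma_K$ and $t=\beta_K/\sigma_K$. By Theorem 2,
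$$\mathcal F=\frac2{1/\Phi(\theta+t)+1/\Phi(\theta-t)}+O(n^{-1/2}).\tag{32}$$
The function $1/\Phi$ is strictly convex, because $\Phi$ is strictly log-concave. So the main term in (32) is strictly decreasing in $|t|$. It equals $\mathcal F_{\rm rep}$ at $t=0$ and tends to zero as $|t|\to\infty$.

Since $\theta$ stays in a compact interval, $\mathbb E|\mathcal F-\mathcal F_{\rm rep}|\to0$ if and only if $t\to0$ in probability. Now use (31) and (6).

*Part 2.* For $K=\infty$ we have $\beta_K=\mathbb E\beta$. For finite $K$, let $\bar U$ be the average of $U$ over the bags. By (30),
$$\operatorname{Var}(\beta_K+\Lambda\bar U)\le\frac{C\kappa^2}{Kn^2}=o\Big(\frac\kappa{Kn}\Big).$$
The variable $Kn\bar U$ is a centered binomial with variance $Kn\kappa\to\infty$. It is therefore asymptotically normal, which proves part 2.

*Part 3.* If $\Xi\to\infty$, part 2 shows that $|t|\to\infty$ in probability, since the normal law has no atoms. Apply (32). ∎

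**Proof of Proposition 5.** Let $M=M^++M^-$, and let $\bar z$ be the average of the $M$ noise vectors $\sqrt\alpha\,z_\mu$. It has law $\mathcal N(0,\alpha I/M)$ and is independent of the translated inputs $x_\mu-\bar z$.

Translating all inputs by $-\bar z$ leaves $w_K$ unchanged and replaces $b_K$ by $b_K+\varepsilon\bar z\cdot w_K$. Condition on the translated inputs and the bags. Then $w_K$ is fixed and $b_K$ is Gaussian. Its variance is $1/M$ times the variance of $\mathcal L_K^+$.

If $w_K=0$, then $\mathcal L_K^+$ is a point mass and the distance is at least $1/2$. Otherwise, evaluate both distribution functions at a median of $\mathcal P$. The distance is at least
$$|\Phi(\theta+Z/\sqrt M)-1/2|,$$
where $\theta$ is fixed by the conditioning and $Z$ is standard normal. With probability at least $1/2$, we have $|\theta+Z/\sqrt M|\ge1/(2\sqrt M)$. The claim follows. ∎

**Proof of Corollary 6.** In both cases $\beta_K=0$, so the first assertion follows from Corollary 3.

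Since $\Psi_0$ does not depend on $M^-$, neither do $w_*$, $m_+$, $\chi_+$, $r_+$ and the function $f_+$. Put $p=M^+/M^-$. Then $f_-=pf_+$, and (8) becomes
$$q_+=q_-=\alpha|w_*|^2+\alpha\chi_+^2(1+p)f_+(q_+).$$
We have $f_+>0$. If $p$ increases, the right side at the old solution strictly exceeds that solution, while at $r_+^2$ it remains at most $r_+^2$. By Lemma 7(3), the unique solution therefore increases strictly with $p$.

Finally,
$$q_++v_+/K=r_+^2/K+(1-1/K)q_+.$$
This is independent of $M^-$ for $K=1$, and strictly decreasing in $M^-$ for $K\ge2$. Since $m>0$, the claim follows. ∎
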